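# On the complexity of the globally optimal design of beams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the work needed to design a fixed Euler-Bernoulli beam to global optimality, for fixed depth bounds and a bound on the slope of the depth. With one sign-changing load and a stress constraint, approximating the minimum weight within some constant factor is NP-hard. If the loads are bounded, and Lipschitz cost and constraints are relaxed by $\varepsilon$, a global solution can be computed in time $\exp(\varepsilon^{-2/5+o(1)})$, provided that the slope bound and the size of the data are polynomial in $1/\varepsilon$. The time is polynomial for a fixed number of load cases. Under the exponential time hypothesis, the exponent $2/5$ is optimal, even for nearly uniform downward loads.

**Keywords**

Optimal design, global optimization, computational complexity, approximation schemes

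## 1 INTRODUCTION

The minimum weight design of a beam under stress and deflection constraints is a classical problem (see, e.g., Haug and Kirmser (1967)). Kirjner-Neto and Polak (1994) discretized the fixed beam problem, relaxed its constraints slightly, and obtained consistent approximations in the sense of Polak (1993); see Royset (2023) for later developments of that theory. Global minimizers of their approximating problems accumulate at global minimizers of the original one. However, these problems are nonconvex, and the algorithms applied to them are only guaranteed to approach stationary points. This leaves open whether the optimal beam can be computed efficiently, and whether the relaxation is essential.

Dynamic programming has been used for plastic design (Palmer (1968)) and for statically determinate trusses (Distefano and Rath (1975)). Tyburec et al. (2021) certify global optimality of discretized frames by a semidefinite hierarchy, without a polynomial bound on the work. Yates et al. (1982) proved NP-hardness for trusses with discrete member sizes. We know of no earlier hardness result for a single beam of continuously variable depth.

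In this paper we allow $q$ load cases and fix the depth bounds. We denote by $\gamma$ the slope bound after the beam has been scaled to unit length, so that slender beams have large $\gamma$. We prove the following.

1. For every fixed $0<\gamma<\infty$, the stress-constrained minimum weight under one load is NP-hard to approximate within some constant factor, even when a strictly feasible design is supplied (Theorem 4.2). With many loads, feasibility is NP-hard without a slope bound as well (Theorem 4.5). The loads in these two results change sign and are not uniformly bounded.

2. Suppose that the loads are bounded in $W^{r,\infty}$, that the cost and constraint functions are Lipschitz, and that $\gamma\ge1$ and the size of the data are polynomial in $1/\varepsilon$. Then the $\varepsilon$-relaxed problem can be solved globally in time $\exp(\varepsilon^{-2/(2r+5)+o(1)})$. For fixed $\gamma$ the exponent is $2/(2r+7)$, and for fixed $q$ the time is $(1/\varepsilon)^{O(q)}$ (Theorem 3.5). Self-weight and continuum constraints on stress, shear and deflection are allowed.

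3. Under the exponential time hypothesis, neither exponent can be lowered, and $O(q)$ cannot be replaced by $o(q)$, even for nearly uniform downward loads (Theorem 4.4). The lower bound for fixed $\gamma$ uses one additional pointwise constraint on the depth. The other two use the stress constraint alone.

The exponent $2/5$ arises as follows. On each of $n$ equal pieces of the beam, the moment of a bounded load is affine up to $O(n^{-2})$. If the pieces are designed independently at random, the effect of the remainders fluctuates only by about $n^{-5/2}$. Conversely, the slope bound lets each piece store one bit, and $O(n)$ load cases can read these bits at accuracy $n^{-5/2}$.

Our algorithm follows the pattern of guessing, linear programming and rounding in Arora et al. (1999). The use of a Hadamard matrix in the lower bound is taken from Charikar et al. (2011).

## 2 PATHS WITH MANY SIDE CONSTRAINTS

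We need two standard tools, which we prove in the required form. The first is the greedy argument behind weak regularity (Frieze and Kannan (1999)). The second combines the rounding of flows in Raghavan and Thompson (1987) with the derandomization in Raghavan (1988). For vectors of real numbers, $|\cdot|$ denotes the maximum norm.

**Lemma 2.1.** Let $a_1,\dots,a_D$ have norm at most $A$ in a Hilbert space, and let $\varepsilon>0$. For every $\xi$ there is a sum $\xi^\circ$ of at most $A^2\|\xi\|^2/\varepsilon^2$ terms of the form $\pm\varepsilon A^{-2}a_d$, such that $|\langle a_d,\xi-\xi^\circ\rangle|\le\varepsilon$ for all $d$.

*Proof.* Start with $\xi^\circ=0$. While the inequality fails for some $d$, add the corresponding term, with the sign of $\langle a_d,\xi-\xi^\circ\rangle$. Each step lowers $\|\xi-\xi^\circ\|^2$ by at least $\varepsilon^2/A^2$. $\square$

Next, consider $n$ directed acyclic graphs joined in series, the sink of each being the source of the next. Every arc has a rational cost $\omega$ and a vector $Y\in\mathbb Q^D$, and both are added along paths. Suppose that $|Y|\le b$ for every source-to-sink path in one of the $n$ graphs, and that $0\le\omega\le1$ for every complete path.

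**Lemma 2.2.** Given $Y^\circ\in\mathbb Q^D$ and $0<\varepsilon\le1/2$, one can in polynomial time either certify that no complete path $\pi'$ satisfies $|Y(\pi')-Y^\circ|\le\varepsilon$, or find a complete path $\pi$ such that $\omega(\pi)\le\omega(\pi')+2\varepsilon$ for all such $\pi'$, and
$$|Y(\pi)-Y^\circ|\le\varepsilon+b\sqrt{2n\log(4D/\varepsilon)}. \tag{2.1}$$

*Proof.* By linear programming, minimize the cost of a unit flow subject to $|Y-Y^\circ|\le\varepsilon$. If there is no such flow, there is no $\pi'$. Otherwise, decompose an optimal flow, in each of the $n$ graphs, into a convex combination of polynomially many paths. Choose one path in each graph independently, with these probabilities. Then $\mathbb E\omega\le\omega(\pi')$ and $|\mathbb EY-Y^\circ|\le\varepsilon$.

Let $\lambda^2=2\log(4D/\varepsilon)/(nb^2)$, $\lambda>0$, and
$$\Psi=\omega+\frac{\varepsilon}{2D}\sum_{d,\pm}\exp\big(\pm\lambda(Y_d-\mathbb EY_d)-n\lambda^2b^2/2\big).$$
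A random variable $X\in[-b,b]$ satisfies $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2b^2/2}$ (Hoeffding (1963)). Hence $\mathbb E\Psi\le\mathbb E\omega+\varepsilon$.

Now fix the $n$ paths in turn, each time minimizing the conditional expectation of $\Psi$. By independence, these expectations can be computed within $\varepsilon/(2n)$ in polynomial time. The outcome satisfies $\Psi\le\mathbb E\omega+2\varepsilon\le2$. This bounds its cost. It also bounds each exponential by $4D/\varepsilon$, which gives (2.1). $\square$

## 3 AN APPROXIMATION SCHEME FOR A FIXED BEAM DESIGN

**Beam model** We scale the length to 1 and the bending stiffness to $h^3$. Fix rational numbers $0<\alpha<\beta$ and $K\ge0$. The depth $h$ belongs to
$$H_{ad}=\{h\in C[0,1]\mid \alpha\le h\le\beta,\ |h'|\le\gamma\ \text{a.e.}\}, \tag{3.1}$$
where the last condition means that $h$ is $\gamma$-Lipschitz. We always write $u=h^{-3}$.

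In load case $j=1,\dots,q$, the load density is $m_j-Kh$. Let
$$M_j^0(x)=\int_0^x(x-t)m_j\,dt,\qquad W(x)=\int_0^x(x-t)h\,dt .$$
The bending moment is
$$M_j(h,x)=M_j^0(x)-KW(x)+g_{j0}+g_{j1}x, \tag{3.2a}$$
where the reactions $g_{j0},g_{j1}$ are determined by
$$\int_0^1x^aM_j\,u\,dx=0,\qquad a=0,1. \tag{3.2b}$$
The matrix of this linear system is bounded and positive definite, uniformly in $h$. The shear force and deflection are
$$V_j=-M_j',\qquad y_j(h,x)=\int_0^x(x-t)M_j\,u\,dt. \tag{3.2c}$$
For $q=1$ this is the model of Kirjner-Neto and Polak (1994). We collect the responses in $R(h,x)=(M_j,V_j,y_j)_{j\le q}\in\mathbb R^{3q}$.

**Problem formulation** We consider
$$\mathbf P\qquad \min_{h\in H_{ad}}\{f(h)\mid\psi(h)\le0\}, \tag{3.3a}$$
$$f(h)=\int_0^1\phi^0(h(x),R(h,x),x)\,dx,\qquad \psi(h)=\max_{x\in[0,1]}\phi^1(h(x),R(h,x),x). \tag{3.3b}$$
Several constraints are combined by taking their maximum.

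**Assumption 3.1.** An integer $r\ge0$ and a constant $B$ are fixed.

(a) $\gamma\in[1,\infty)$ is rational. The $m_j$ are piecewise polynomials, given by rational coefficients and breakpoints, and $\|m_j\|_{W^{r,\infty}}\le B$.

(b) $\phi^0$ and $\phi^1$ are $B$-Lipschitz on $[\alpha,\beta]\times\mathbb R^{3q}\times[0,1]$. They can be evaluated at rational points, to any number of digits, in polynomial time. $\square$

We put $s=r+2$. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $\alpha,\beta,K,r,B$. We write "poly" for a polynomial in the length of the input. By (3.2a-c),
$$|R(h,x)|\le C,\qquad |R(h,x)-R(\tilde h,\tilde x)|\le C(\|h-\tilde h\|_\infty+|x-\tilde x|). \tag{3.4}$$

**Definition 3.2.** Let $\hat f$ be the optimal value of $\mathbf P$, with $\hat f=\infty$ if $\mathbf P$ is infeasible. An algorithm *solves $\mathbf P$ to accuracy $\varepsilon$* if it either returns $h\in H_{ad}$ with $\psi(h)\le\varepsilon$ and $f(h)\le\hat f+\varepsilon$, or correctly reports that $\mathbf P$ is infeasible. $\square$

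If $\mathbf P$ is feasible, every accumulation point of the returned designs, as $\varepsilon\to0$, is a global minimizer.

**Discretization** For rational $0<\varepsilon\le1/2$, let $\Lambda=\lceil\log_2(q/\varepsilon)\rceil$ and
$$n=\Big\lceil\min\big\{(\Lambda/\varepsilon^2)^{1/(2r+5)},\ (\gamma^2\Lambda/\varepsilon^2)^{1/(2r+7)}\big\}\Big\rceil,\qquad \rho=n^{-s}\min\{1,\gamma/n\}. \tag{3.5}$$
Then
$$\rho^2\Lambda\le n\varepsilon^2,\qquad \log(qn/\varepsilon)\le C\Lambda. \tag{3.6}$$
Dividing $\varepsilon$ by a constant changes $n$ by a bounded factor. It therefore suffices to reach accuracy $C\varepsilon$ for all sufficiently small $\varepsilon$.

Divide $[0,1]$ into $n$ equal *blocks*. Let $N$ be the least multiple of $n$ with $N\ge\gamma/\varepsilon$, and put $\Delta=1/N$, $x_k=k\Delta$. A *lattice design* is an $h\in H_{ad}$ that is affine between consecutive nodes and has nodal values in $\alpha+\gamma\Delta\mathbb Z$. There are $O(n/\varepsilon)$ such values in $[\alpha,\beta]$. Rounding down the nodal values of any $h\in H_{ad}$ gives a lattice design within $2\varepsilon$ of $h$. By (3.4), this changes $f$ and $\psi$ by $O(\varepsilon)$.

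Define the state
$$X=(W',W,G_0,G_1,I_0,\dots,I_s),\qquad G_a(x)=\int_0^xt^aWu\,dt,\quad I_a(x)=\int_0^xt^au\,dt .$$
It solves a triangular system of differential equations whose size does not depend on $q$. We integrate this system by Euler's method, rounding each increment to a multiple of $\Delta^2$. At the end of each block we also round the state to multiples of $\varepsilon/n$. The computed states satisfy $X_k=X(x_k)+O(\varepsilon)$. The computed increment of each $I_a$ over a block, or part of one, has error $O(\varepsilon/n)$.

The *frame* of a lattice design is the list of its depths and computed states at the $n+1$ block ends. There are $(n/\varepsilon)^{O(n)}$ candidate frames.

The lattice designs with a given frame are the complete paths in a layered graph. Its vertices are triples $(k,h(x_k),X_k)$, and its arcs are Euler steps. The graph has size $N^{O(1)}$ and consists of $n$ graphs in series. We retain only vertices that lie on complete paths, and only frames that have such a path.

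**Approximating problems** On each block, let $p_j$ be the Taylor polynomial of $M_j^0$ of degree $s-1$ at the left end, and put $w_j=M_j^0-p_j$. The coefficients of $p_j$ are bounded, and $|w_j|\le Cn^{-s}$.

Let $\bar u$ be the step function equal to $u$ at the left end of each mesh interval. Define $u^\flat$ in the same way for the blocks. For a lattice design, define $Y(h)\in\mathbb Q^{2qn}$ by
$$Y_{jai}(h)=\int_0^{i/n}t^aw_j\,(\bar u-u^\flat)\,dt,\qquad j\le q,\quad a=0,1,\quad 1\le i\le n. \tag{3.7}$$
For a fixed frame, $Y$ is a sum over arcs. Since $|\bar u-u^\flat|\le C\min\{1,\gamma/n\}$, each block contributes at most $C\rho/n$ to each coordinate.

**Lemma 3.3.** In time $\mathrm{poly}\cdot e^{O(n)}$ one can list $e^{O(n)}$ vectors $Y^\circ$, all with $|Y^\circ|\le C$, such that every $Y(h)$ is within $\varepsilon$ of one of them.

*Proof.* Apply Lemma 2.1 in $L_2[0,1]$ to the functions $t^aw_j\mathbf 1_{[0,i/n]}$ and to $\xi=\bar u-u^\flat$. At most $C\rho^2/\varepsilon^2\le Cn/\Lambda$ terms are needed. By (3.6), there are $e^{O(n)}$ such sums. List their vectors of inner products. Since $|Y(h)|\le C$, those of larger norm can be discarded. $\square$

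**Lemma 3.4.** From a frame, a vertex $v$ in layer $k$ and a vector $Y^\circ$, one can compute in polynomial time a vector $\tilde R(v,Y^\circ)$ with the following property. Every lattice design with this frame whose path contains $v$ satisfies
$$|R(h,x_k)-\tilde R(v,Y^\circ)|\le C(\varepsilon+|Y(h)-Y^\circ|). \tag{3.8}$$

*Proof.* Let $F_{ja}(x)=\int_0^xt^aM_j^0u\,dt$. For a node $x$, put $i=\lfloor nx\rfloor$, with $Y_{ja0}=0$. Since $|u-\bar u|\le C\varepsilon$,
$$F_{ja}(x)=\int_0^xt^ap_ju\,dt+\int_0^xt^aw_ju^\flat dt+Y_{jai}+\int_{i/n}^xt^aw_j(\bar u-u^\flat)\,dt+O(\varepsilon). \tag{3.9}$$
The first integral is a combination, with bounded coefficients, of the increments of $I_0,\dots,I_s$ over at most $n$ blocks or partial blocks. The frame and the computed state at $x$ therefore determine it within $O(\varepsilon)$. The frame determines the second integral exactly. Now put
$$T_{ja}=F_{ja}-KG_a+g_{j0}I_a+g_{j1}I_{a+1}.$$
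Then (3.2b) reads $T_{j0}(1)=T_{j1}(1)=0$, and $y_j(h,x)=xT_{j0}(x)-T_{j1}(x)$.

At $x=1$ the last integral in (3.9) is absent. Solve (3.2b) using the computed states, and $Y^\circ$ in place of $Y$. For small $\varepsilon$ the computed matrix has a bounded inverse, so this gives the reactions within the error (3.8). Then (3.2a) gives $M_j$ and $V_j$ at $x_k$ within the same error.

In $xF_{j0}-F_{j1}$, the last integrals in (3.9) combine to
$$\int_{i/n}^x(x-t)w_j(\bar u-u^\flat)\,dt=O(\rho/n^2)=O(\varepsilon).$$
Omitting them gives $y_j$ within the error (3.8). $\square$

For each frame and each $Y^\circ$ from Lemma 3.3, we define a path problem. Let $C_0$ be a sufficiently large constant, and evaluate $\phi^0,\phi^1$ within $\varepsilon$.

- Delete every vertex $v$ at which $\phi^1(h(x_k),\tilde R(v,Y^\circ),x_k)>C_0\varepsilon$.
- Give the arcs leaving $v$ the cost $\Delta\,\phi^0(h(x_k),\tilde R(v,Y^\circ),x_k)$.
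- Seek a cheapest complete path with $|Y-Y^\circ|\le\varepsilon$.

**Theorem 3.5.** Under Assumption 3.1, $\mathbf P$ can be solved deterministically to accuracy $\varepsilon$ within each of the times

(a) $\mathrm{poly}\cdot\gamma^{O(1)}(n/\varepsilon)^{O(n)}$, with $n$ as in (3.5);

(b) $\mathrm{poly}\cdot(\gamma/\varepsilon)^{O(q)}$.

*Proof.* (a) The path costs lie in an interval of length $C$. After normalizing them, apply Lemma 2.2 to every path problem, with $D=2qn$ and $b=C\rho/n$. Output the returned path of least computed cost. If no path is returned, report infeasibility. The number and size of the path problems give the stated time.

By (2.1) and (3.6), every returned design has
$$|Y(h)-Y^\circ|\le\varepsilon+C\rho\sqrt{\Lambda/n}\le C\varepsilon .$$
By (3.4), (3.8) and $\gamma\Delta\le\varepsilon$, it satisfies $\psi(h)\le C\varepsilon$, and its computed cost is $f(h)+O(\varepsilon)$.

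Suppose that $\mathbf P$ is feasible, and round a global minimizer to a lattice design $h^*$. Take the frame of $h^*$ and a listed $Y^\circ$ within $\varepsilon$ of $Y(h^*)$. By (3.8), no vertex of its path is deleted if $C_0$ is large enough, and its computed cost is at most $\hat f+C\varepsilon$. Hence Lemma 2.2 returns a path for this problem, and the output has cost at most $\hat f+C\varepsilon$.

(b) Use a single block, and append the $2q$ integrals $F_{ja}$ to the state. Then $X_k$ and $X_N$ determine $R(h,x_k)$ within $O(\varepsilon)$, without any $Y$. The path problems become ordinary shortest path problems. Their number and size are $(\gamma/\varepsilon)^{O(q)}$, and the error estimates are as in (a). $\square$

For fixed $\varepsilon$, the last factor in (a) is $q^{o(1)}$. Thus the time is polynomial in $\gamma$ and the input length for any number of load cases.

## 4 TRANSCRIPTION OF BOOLEAN PROBLEMS INTO BEAM DESIGN

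We now take $K=0$, absorb the allowable stress into the unit of load, and consider
$$\mathbf S\qquad\min_{h\in H_{ad}}\Big\{\int_0^1h\,dx\ \Big|\ \psi(h)=\max_{j,x}\big(|M_j(h,x)|-h(x)^2\big)\le0\Big\}. \tag{4.1}$$
In this section $n$ counts Boolean variables and may be assumed large. The letter $c$ denotes sufficiently small positive rational constants. All the constructions use rational numbers of polynomial length.

We specify a load by a piecewise polynomial $\mu_j\in W^{s,\infty}$, with $m_j=\mu_j''$. Then $M_j=\mu_j+\ell_j$, where $\ell_j$ is affine. Let
$$J(\mu)=\Big(\int_0^1\mu u\,dx,\ \int_0^1x\mu u\,dx\Big).$$
We call $\mu$ the *kernel* of the form $\int\mu u$, and $\int x\mu u$ its *first moment*. Equation (3.2b) reads $J(\mu_j+\ell_j)=0$, so that
$$C^{-1}|J(\mu_j)|\le\|\ell_j\|_\infty\le C|J(\mu_j)|. \tag{4.2}$$

**A cell that stores one bit** Let $0<\eta\le1/8$ and $\lambda>0$, and suppose that
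$$d=\gamma(1-2\eta)\lambda\le(\beta-\alpha)/2 .$$
A *cell* is an interval $[\xi-4\lambda,\xi+4\lambda]$. It contains five *windows* of half-width $\eta\lambda$, centred at $\xi+k\lambda$, $k=-2,\dots,2$. Let $\chi_k$ be the copy of $(1-t^2)_+^s$ that is supported on window $k$ and has integral 1. Put $v_k=\int\chi_ku$.

For $z\in\{0,1\}$, the *state* $h^z$ is the depth function on the cell that equals

- $\beta-zd$ on window $0$,
- $\beta-(z+1)d$ on windows $\pm1$,
- $\beta-2d$ on windows $\pm2$,
- $\beta$ at both ends,

and is affine in between. It obeys the slope bound. With $U_k=(\beta-kd)^{-3}$, its averages are $v_0^z=U_z$, $v_{\pm1}^z=U_{z+1}$, $v_{\pm2}^z=U_2$. Put
$$A=\frac{U_2-U_1}{U_1-U_0},\qquad A'=\frac{U_0U_2-U_1^2}{(U_1-U_0)U_2}.$$
Then $1\le A\le C$ and $d/C\le A'\le C$. For $|\omega_1|,|\omega_2|\le1/4$, define
$$\Phi=Av_0-\sum_\pm(\tfrac12\pm\omega_1)v_{\pm1}-A'\sum_\pm(\tfrac12\pm\omega_2)v_{\pm2}. \tag{4.3}$$
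This form vanishes in both states. Its first moment in state $z$ is
$$-2\lambda\omega_1U_{z+1}-4\lambda A'\omega_2U_2. \tag{4.4}$$

**Lemma 4.1.** Suppose that $h\in H_{ad}$ and $h\ge\beta-2d-O(\eta)$ on the four outer windows. Then, for some $z\in\{0,1\}$,
$$\max_k|v_k-v_k^z|\le Cd^{-2}(\Phi+C\eta). \tag{4.5}$$

*Proof.* For $v\ge U_0$, let
$$G(v)=\max\{\beta-2d,\ v^{-1/3}-d\}^{-3},\qquad \Gamma(v)=Av-G(v)-A'U_2 .$$
The function $\Gamma$ vanishes at $U_0$ and $U_1$. Between these points $G'(v)=(1-dv^{1/3})^{-4}$, so that $G''\ge d/C$. For $v\ge U_1$ we have $\Gamma(v)=A(v-U_1)$. Since $U_1-U_0\ge d/C$, it follows that
$$\Gamma(v)\ge C^{-1}d^2\,\mathrm{dist}(v,\{U_0,U_1\}).$$
Moreover,
$$\Phi=\Gamma(v_0)+\sum_\pm(\tfrac12\pm\omega_1)\big(G(v_0)-v_{\pm1}\big)+A'\sum_\pm(\tfrac12\pm\omega_2)(U_2-v_{\pm2}).$$
Each $v_k$ is a value of $u$ on window $k$. Depths at points of adjacent windows differ by at most $\gamma(1+2\eta)\lambda\le d+C\eta$. Together with the hypothesis, this shows that each of the four differences in the last display is at least $-C\eta$. Hence each of its five terms is at most $\Phi+C\eta$. Since $G$ is Lipschitz and $G(U_z)=U_{z+1}$, (4.5) follows. $\square$

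**One load** A *spike* at $\xi$ is a multiple of $\zeta_\xi(x)=(1-(x-\xi)^2/w^2)_+^s$, where $w>0$ is small. For small $\tau>0$, let
$$\Pi=(\beta^2-2\tau)(\zeta_{5/8}-\zeta_{6/8}+\zeta_{7/8}).$$
Suppose that $\mu_j$ agrees with $\Pi$ at these three points, and that $\psi(h)\le\tau$. Then $\ell_j(5/8)$, $-\ell_j(6/8)$ and $\ell_j(7/8)$ are at most $3\tau$. Since $\ell_j$ is affine,
$$\|\ell_j\|_\infty+|J(\mu_j)|\le C\tau. \tag{4.6}$$

**Theorem 4.2.** Fix rational $0<\alpha<\beta$ and $0<\gamma<\infty$. Consider $\mathbf S$ with one piecewise polynomial load, of unrestricted sign and size. Deciding feasibility is NP-hard. For some $c>0$, it is also NP-hard to approximate the minimum weight within the factor $1+c$, even when a design with $\psi(h)<0$ is supplied.

*Proof.* Here constants may depend on $\gamma$. We reduce from the NP-complete subset sum problem (Garey and Johnson (1979)): does some subset of the positive integers $p_1,\dots,p_n$ sum to $T>0$? Put $p_0=-T$ and $P=\sum_{i=0}^n|p_i|$. The equation
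$$\sum_{i=0}^np_iz_i=0,\qquad z_i\in\{0,1\}, \tag{4.7}$$
always has the solution $z=0$. It has a solution with $z_0=1$ exactly when the answer is yes.

*The load.* Fix $\lambda_0=1/(32k)$, with an integer $k$ such that $\gamma\lambda_0\le(\beta-\alpha)/2$. Cell $0$ is $[0,8\lambda_0]$. Cells $1,\dots,n$ fill $[8\lambda_0,16\lambda_0]$ and have $\lambda=\lambda_0/n$. Let $d_0$ and $d$ be the corresponding depth steps. Put
$$\sigma=cn^{-3}/P,\qquad \eta=n^{-7}/P .$$
In cell $i$, choose $\omega_1,\omega_2$ so that (4.4) equals $\sigma p_iz$ for $z=0,1$. These numbers are $O(\sigma Pn^3)$, hence at most $1/4$ in absolute value.

Let $\Theta$ be the kernel of $\sum_i\Phi_i$. Take $\kappa=c\eta^2\lambda$, so that $|\kappa\Theta|\le\eta$, and put $\tau=\kappa\eta$, $w=c\tau/n$. The function $\mu$ is the sum of $\Pi$, $\kappa\Theta$ and the following spikes:

- one of height $(\beta-2d_0)^2-3\eta$ at the centre of each outer window of cell $0$;
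- one of height $(\beta-2d)^2-3\eta$ at each multiple of $\lambda$ in $[0,1]\setminus(0,8\lambda_0)$, other than $5/8$, $6/8$, $7/8$.

There are $O(n)$ spikes, including those of $\Pi$. Together they contribute $O(nw)$ to $J(\mu)$.

*From solutions to designs.* If $z$ solves (4.7), put cell $i$ in state $z_i$, and let $h=\beta$ elsewhere. Then $J(\Theta)=0$, so that $\|\ell\|_\infty\le\tau\le\eta$ by (4.2). The spike heights now give $\psi(h)<0$. Let $h^\circ$ be the design obtained from $z=0$; this is the design we supply. If $z_0=1$, then
$$f(h)\le f(h^\circ)-2\lambda_0d_0\le f(h^\circ)-\gamma\lambda_0^2. \tag{4.8}$$

*From designs to solutions.* Let $h$ be feasible. By (4.6), $\|\ell\|_\infty\le C\tau$ and $|J(\Theta)|\le C\eta$. The spikes and the slope bound enforce the hypothesis of Lemma 4.1 in every cell. Summing (4.5), we obtain states $z_i$ with
$$\sum_i\max_k|v_{ik}-v_k^{z_i}|\le Cn^3\eta .$$
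Replacing $x$ by the centre of its window changes the first moment of $\Theta$ by $O(\eta)$. Hence $\sigma|\sum_ip_iz_i|\le Cn^3\eta<\sigma$, and $z$ solves (4.7).

If the answer is no, then $z_0=0$, so that $h\ge\beta-C/n$ at the centre of cell $0$. The spikes give the same bound at its ends and everywhere outside it. By the slope bound, $h\ge h^\circ-C/n$ on $[0,1]$. Comparison with (4.8) proves the approximation claim.

For feasibility, choose $\omega_1,\omega_2$ in cell $0$ so that (4.4) equals $-\sigma T$ in both states. The same argument shows that a feasible design exists exactly when the answer is yes. $\square$

**Nearly uniform loads** Take $\alpha=1$, $\beta=10$, and let
$$\mu^*(x)=100\big(1-8(x-\tfrac12)^2\big),\qquad Z=[0.146,\,0.147].$$
The function $\mu^*$ corresponds to the uniform load $-1600$, and $|\mu^*|\le1/3$ on $Z$. We use $\mu_j=\mu^*+\nu_j$, where $\nu_1=0$, each $\nu_j$ is supported in $Z$, and $\|\nu_j\|_{W^{s,\infty}}\le1/2$. Thus
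$$\|m_j+1600\|_{W^{r,\infty}}\le1/2. \tag{4.9}$$

**Lemma 4.3.** Let $\gamma\ge4500$.

(a) If $\psi(h)\le\varepsilon$, then $|J(\nu_j)|\le C\varepsilon$ for all $j$.

(b) Let $h:Z\to[1,10]$ be $\gamma$-Lipschitz and equal to $10$ at both ends. If $J(\nu_j)=0$ for all $j$, then $h$ extends to a feasible design.

*Proof.* (a) At $0,\frac12,1$, the function $\mu_j$ takes the values $-100,100,-100$. Hence $-\ell_j(0)$, $\ell_j(\frac12)$ and $-\ell_j(1)$ are at most $\varepsilon$, and $\|\ell_j\|_\infty\le3\varepsilon$. Apply (4.2), and subtract the case $j=1$.

(b) Let $h_-=|\mu^*|^{1/2}$ on $[0,0.144]$, and continue it affinely to the value $10$ at $0.146$. This function is $4500$-Lipschitz, with values in $[1,10]$. For $t\in[0,1]$, extend $h$ by $10(1-t)+th_-$ on $[0,0.146]$, by $10$ on $[0.147,\frac12]$, and symmetrically about $\frac12$. Then $|\mu_j|\le h^2$ everywhere.

Let $I(t)=\int_0^{1/2}\mu^*u\,dx$. We have $I(0)\ge10^{-3}(50/3-1/3)>0$.

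For $t=1$, let $x^*=\frac12-8^{-1/2}$, which is a zero of $\mu^*$. The positive part of the integrand contributes at most
$$10^{-3}\Big(\int_{x^*}^{1/2}\mu^*dx+\tfrac13\Big)<0.024 .$$
By convexity, $|\mu^*(x)|\le100(1-x/x^*)$ on $[0,x^*]$. The negative part therefore contributes, in absolute value, at least
$$\int_0^{0.144}|\mu^*|^{-1/2}dx\ge\tfrac15\Big(x^*-\sqrt{x^*(x^*-0.144)}\Big)>0.025 .$$
Thus $I(1)<0$, and $I(t)=0$ for some $t$. By symmetry $J(\mu^*)=0$ for this design. Hence every $\ell_j$ vanishes, and the design is feasible. $\square$

We use the following hypothesis and theorem from complexity theory.

*Exponential time hypothesis (ETH).* For some $\delta_0>0$, no deterministic algorithm decides the satisfiability of 3-CNF formulas with $n_0$ clauses in time $O(2^{\delta_0n_0})$. Impagliazzo et al. (2001) show that this is equivalent to the form that counts variables.

*Gap reduction.* There is a polynomial-time map from 3-CNF formulas with $n_0$ clauses to 3-CNF formulas with at most $n_0(\log n_0)^{O(1)}$ clauses, in which each variable occurs a bounded number of times. It maps satisfiable formulas to satisfiable ones. If the input is unsatisfiable, every assignment violates a fixed positive fraction of the output clauses (Dinur (2007), with the occurrence reduction of Papadimitriou and Yannakakis (1991)).

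Replace each clause by the equation "sum of its literals $-z'-z''=1$", with two new variables $z',z''$. This turns a formula into a system of at most $n$ equations
$$\sum_{i=1}^na_{ei}z_i=b_e,\qquad z\in\{0,1\}^n, \tag{4.10}$$
where $n$ is at most five times the number of clauses. The system is solvable exactly when the formula is satisfiable. Every equation has boundedly many terms, with bounded integer coefficients. After the gap reduction, each variable also occurs in boundedly many equations, and in the unsatisfiable case every $z$ violates at least $cn$ of them.

**Theorem 4.4.** Let $\alpha=1$, $\beta=10$, and admit only loads that satisfy (4.9). Assume ETH.

(a) For no $\theta<2/(2r+5)$ can $\mathbf S$ be solved to accuracy $\varepsilon$ in time $\mathrm{poly}\cdot\gamma^{O(1)}\exp(\varepsilon^{-\theta})$.

(b) Fix $\gamma=4500$. Add to $\mathbf S$ a constraint $\phi(h(x),x)\le0$, where $\phi$ is $1$-Lipschitz, piecewise linear, and part of the input. For no $\theta<2/(2r+7)$ can this problem be solved to accuracy $\varepsilon$ in time $\mathrm{poly}\cdot\exp(\varepsilon^{-\theta})$.

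(c) There is a $c>0$ such that, for no fixed $q\ge4$, can $\mathbf S$ be solved to accuracy $\varepsilon$ in time $\mathrm{poly}\cdot(\gamma/\varepsilon)^{cq}$.

Parts (a) and (b) hold even when $q$, $\gamma$ and the input length are polynomial in $1/\varepsilon$. Without assuming ETH, deciding the feasibility of $\mathbf S$ with these loads is NP-hard for each fixed $q\ge4$.

*Proof.* Fill $Z$ with $3n$ equal cells, with centres $\xi_1<\dots<\xi_{3n}$, so that $\lambda=10^{-3}/(24n)$. Take $\omega_1=\omega_2=0$. In (a) and (c), take $d=9/2$. Then $4500\le\gamma\le Cn$, and the hypothesis of Lemma 4.1 is automatic, because $\beta-2d=\alpha$. In (b), $d$ is determined by $\gamma=4500$ and is of order $1/n$.

Define the forms
$$o_i=\frac{v_{i,2}+v_{i,-2}}{2U_2},\qquad t_i=\frac{v_{i,0}-U_0o_i}{U_1-U_0}.$$
In state $z$ they have the values $1$ and $z$, and the first moments $\xi_i$ and $\xi_iz$.

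For $i\le n$, choose $\vartheta_i\in[0,1]$ so that $\vartheta_i\xi_i+(1-\vartheta_i)\xi_{2n+i}$ is the midpoint $\bar\xi$ of $Z$. Put $\bar t_i=\vartheta_it_i+(1-\vartheta_i)t_{2n+i}$, and define $\bar o_i$ in the same way. The *copy forms* and *equation forms* are, respectively,
$$t_i-2t_{n+i}+t_{2n+i},\qquad\sum_ia_{ei}\bar t_i-b_e\bar o_e. \tag{4.11}$$
Let $\kappa=cd(\eta/n)^{s+1}$, and let $\nu_2$ be $\kappa$ times the kernel of $\sum_i\Phi_i$. Each further $\nu_j$ will be $\kappa$ times the kernel of a linear combination of the forms (4.11), in which every $t_i$ and $o_i$ has a bounded coefficient. Then $\|\nu_j\|_{W^{s,\infty}}\le1/2$.

If $z$ solves (4.10), put cells $i$, $n+i$, $2n+i$ in state $z_i$. All the $\Phi_i$ and all the forms (4.11) vanish. So do their first moments: for a copy form because $\xi_i-2\xi_{n+i}+\xi_{2n+i}=0$, and for an equation form because its first moment is $\bar\xi$ times its value. By Lemma 4.3(b), the instance is feasible.

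It remains to choose the combinations and $\varepsilon$ so that $\psi(h)\le\varepsilon$ implies that (4.10) is solvable. A solution to accuracy $\varepsilon$ then decides satisfiability. The constants $C$ below do not depend on $\eta$.

(a) Apply the gap reduction. List the forms (4.11), padded with zeros, as $E=(E_1,\dots,E_p)$, where $p$ is a power of two and $2n\le p<4n$. Let $H$ be a $\pm1$ matrix with $H^TH=pI$. Use the $p$ combinations $(HE)_j$. Their coefficients are bounded, since each cell occurs in boundedly many forms. Let $\eta$ be a small constant, and put
$$\varepsilon=\eta\kappa\lfloor\sqrt n\rfloor .$$

Suppose that $\psi(h)\le\varepsilon$. By Lemma 4.3(a), both $\sum_i\Phi_i$ and $|HE|$ are at most $C\eta\sqrt n$. Hence
$$\sum_e|E_e|\le\sqrt p\,\|E\|_2=\|HE\|_2\le C\eta n. \tag{4.12}$$
By Lemma 4.1, there is a $z\in\{0,1\}^{3n}$ with
$$\sum_i\big(|t_i-z_i|+|o_i-1|\big)\le C\eta n. \tag{4.13}$$
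Therefore the bound $\sum_e|E_e|\le C\eta n$ remains true when $t_i,o_i$ are replaced by $z_i,1$.

After this replacement, a copy form is a nonzero integer unless its three bits agree. Thus all but $C\eta n$ triples agree, and the exceptional triples occur in $O(\eta n)$ equations. Each remaining equation form is the integer residual of (4.10) at $(z_1,\dots,z_n)$. This vector therefore violates at most $C\eta n$ equations. For small $\eta$, the formula must be satisfiable.

Here $q,\gamma=O(n)$, and $\varepsilon$ is of order $n^{-s-1/2}=n^{-(2r+5)/2}$. Since $n\le n_0(\log n_0)^{O(1)}$, the running time in (a) would be $2^{o(n_0)}$, contrary to ETH.

(b) Use the same loads and the same formula for $\varepsilon$, which is now of order $n^{-(2r+7)/2}$. Let $\phi$ be the distance, in the maximum norm, to the union of the graphs of the states over all cells and the closure of $\{(h,x)\mid x\notin Z\}$. The designs constructed above satisfy the new constraint.

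If this constraint holds within $\varepsilon$, then on each window $h(x)$ is within $C\varepsilon$ of a state. On the central window the two states are $d\gg\varepsilon$ apart, so by continuity the same state applies throughout it. On windows $\pm2$ they coincide. Hence $|t_i-z_i|+|o_i-1|\le C\varepsilon/d\le C\eta$. This gives (4.13), and the proof ends as in (a).

(c) Use (4.10) without the gap reduction. Split the copy forms into $\lfloor(q-2)/2\rfloor$ groups of size at most $g\le Cn/q+1$. Split the equation forms separately in the same way. For a group $E_1,\dots,E_g$, use the combination $\sum_l4^{-l}E_l$, whose coefficients are bounded. If $q$ is odd, repeat one load. Take $\eta=c4^{-g}/n$ and $\varepsilon=\eta\kappa$.

If $\psi(h)\le\varepsilon$, then Lemmas 4.1 and 4.3(a) again give (4.13). After the replacement by $z_i,1$, every combination has absolute value at most $C\eta n<4^{-g}$. If integers $E_l\in[-3,3]$ satisfy $|\sum_l4^{-l}E_l|<4^{-g}$, they all vanish. Applied to the copy groups, this shows that all triples agree. The equation forms are then integers in $[-3,3]$, so they vanish too, and (4.10) is solvable.

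The reduction takes polynomial time, which proves the NP-hardness claim. Finally, $\log(\gamma/\varepsilon)\le C(n/q+\log n)$ and $n\le5n_0$. The time in (c) would be $2^{Ccn_0}$ times a polynomial, which contradicts ETH for small $c$. $\square$

**No slope bound** With many loads, the stress constraint can store bits by itself. We write $\gamma=\infty$ when every continuous $h$ with $\alpha\le h\le\beta$ is admitted.

**Theorem 4.5.** Fix rational $0<\alpha<\beta$, and let $\gamma=\infty$. With $q$ part of the input, and loads of either sign and of size $q^{O(1)}$, it is NP-hard to decide the feasibility of $\mathbf S$. It is also NP-hard to solve $\mathbf S$ to accuracy $cq^{-12}$.

*Proof.* Start from (4.10). Let $\delta=cn^{-2}$ and $U(t)=(\beta^2-\delta t)^{-3/2}$. In $[\frac12,\frac12+\delta^3]$, choose $3n$ intervals $I_i,I_i',I_i''$ of length $\delta^3/(9n)$ whose closed doubles are disjoint and also lie there. Let $v_i,v_i',v_i''$ be the averages of $u$ over them, weighted as in a window.

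Let $\pi_i,\pi_i'\in W^{s,\infty}$ be rescaled copies of a fixed piecewise polynomial cutoff, with values in $[0,1]$. They equal 1 on $I_i,I_i'$, respectively, and are supported in their doubles. Divide $[\frac18,\frac38]$ into $n$ equal intervals. Let $\sigma_i$ be a copy of $c\,((1-t^2)_+^{s+2})''$ supported on the $i$-th interval, with $|\sigma_i|\le\alpha^2/2$. It is orthogonal to $1$ and $x$.

For a large constant $C_1$, the first $n$ loads are given by
$$\mu_i=(\beta^2-\delta/2-C_1\delta^3)(\pi_i-\pi_i')+\sigma_i. \tag{4.14}$$
Next, consider the forms
$$\Omega=\sum_i\big[(U(0)+U(1))\beta^3v_i''-v_i-v_i'\big],$$
$$E_e=\sum_ia_{ei}(v_i-v_i'')-b_e\,(U(1)-U(0))\beta^3v_e'' .$$
For each of them, add the load whose function $\mu$ is $\Pi$ plus $\kappa$ times its kernel. Here $\kappa=c\delta^3/n$, $\tau=C_1\kappa n\delta^3$ and $w=\kappa\delta^3$. Thus $q$ is of order $n$, and $\tau$ is of order $n^{-12}$.

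*From solutions to designs.* Let $z$ solve (4.10). Choose an admissible continuous $h$ such that

- $h^2=\beta^2-\delta z_i$ on the double of $I_i$;
- $h^2=\beta^2-\delta(1-z_i)$ on the double of $I_i'$;
- $h=\beta$ on $I_i''$ and on the support of $\Pi$;
- $h=(\alpha+\beta)/2$ on $[\frac18,\frac38]$.

Put $\ell_i^*=\delta(\frac12-z_i)$. The functions $1,x,\sigma_i,x\sigma_i$ are linearly independent on the support of $\sigma_i$. We can therefore add to $u$ a continuous function supported there, orthogonal to $1$ and $x$, so that $J(\sigma_i+\ell_i^*)=0$. By scaling, it can be taken of size $O(n^2\delta)$, so the design remains admissible. These corrections do not change $J(1)$, and hence do not interfere with each other.

By (4.2), $\ell_i=\ell_i^*+O(\delta^3)$. For large $C_1$, the loads (4.14) thus satisfy the stress constraint. The forms $\Omega$ and $E_e$ vanish, and their first moments are $O(n\delta^3)$. The other loads therefore have $\|\ell\|_\infty\le\tau$, and satisfy the stress constraint as well.

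*From designs to solutions.* Suppose that $\psi(h)\le\tau$. By (4.6), $|\Omega|$ and all $|E_e|$ are at most $Cn\delta^3$.

For the load (4.14), the stress constraint at $0$ and $1$ bounds $\ell_i$. Hence $\ell_i$ varies by $O(\delta^3)$ between $I_i$ and $I_i'$. Adding the stress constraints at $x\in I_i$ and $x'\in I_i'$ gives
$$h(x)^2+h(x')^2\ge2\beta^2-\delta-C\delta^3 .$$
Thus $v_i=U(t_i)$ and $v_i'=U(t_i')$, with $t_i,t_i'\ge0$ and $t_i+t_i'\le1+C\delta^2$. On $[0,2]$ we have $\delta/C\le U'\le C\delta$ and $U''\ge\delta^2/C$. Therefore
$$U(0)+U(1)-v_i-v_i'\ge C^{-1}\delta^2\,\mathrm{dist}(t_i,\{0,1\})-C\delta^3 .$$
Also $\beta^3v_i''\ge1$. The bound on $\Omega$ now gives bits $z_i$ with $|t_i-z_i|\le Cn\delta$, and $\beta^3v_i''-1\le Cn\delta^3$. Dividing $E_e$ by $U(1)-U(0)$, we find
$$\Big|\sum_ia_{ei}z_i-b_e\Big|\le Cn\delta<1 .$$
Hence $z$ solves (4.10). $\square$

## 5 CONCLUDING REMARKS

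The relaxation of the constraints was introduced to make the discretized problems feasible. It is also what makes global solution tractable. With four nearly uniform loads, exact feasibility is NP-hard, while the relaxed problem can be solved in time polynomial in the input length, $\gamma$ and $1/\varepsilon$.

Our bounds are asymptotic, and we make no claim about the practical speed of the algorithm. We have not determined the sharp exponent when $\gamma$ is fixed and only the stress constraint is present, nor when there is no slope bound.
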